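# A Short Proof of Chosen-Prefix Learning for Binary Distributions with Bounded Logits of Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a fully supported distribution on binary strings of length $T$ whose centered logits are bounded by $T$ and have rank at most $d$ at each cut. Mausberg proved that chosen-prefix next-bit samples suffice to learn it in polynomial time for every fixed $d$, by two reductions to substantial earlier learning theorems. We give a short, direct proof of the full statement. The learner tabulates next-bit frequencies and writes each row, up to a small error, as a combination of retained rows with coefficients of $\ell_1$ norm at most $1+1/T$. Errors are therefore amplified by less than three over all $T$ positions. A volume argument bounds the number of retained rows, and a union bound gives generalization. No earlier learning algorithm is invoked. At fixed rank and confidence, training to total-variation error $\varepsilon$ uses $\widetilde O_d(T^{6d+12}/\varepsilon^3)$ tokens.

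**Keywords:** distribution learning, conditional sampling, logit rank, weighted automata, Occam's razor.

## 1 Introduction

A learner shows prefixes to an autoregressive teacher and sees one sampled bit after each. It must produce a student that generates whole strings, with nearly the teacher's distribution and without further help. Golowich, Liu, and Shetty (2025, 2026) proposed low logit rank as a structural assumption on teachers. They gave a learner that reads numerical logits and asked whether samples alone are enough.

Mausberg answered positively for binary teachers with bounded logits of fixed rank. That paper contains the only two earlier proofs we know. The first smooths the teacher, builds a comparison distribution of larger logit rank, and runs the robust learner of Golowich et al. (2025). The second builds a comparison distribution of low probability rank and runs the learner of Liu and Moitra (2025). In each case most of the work lies in the imported learner, and a further appendix is needed to implement it with finite precision.

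This paper replaces both the reduction and the imported learner by one pass through a table. The analysis has three short lemmas and one induction.

### 1.1 The result and its scope

Section 2 defines the class $\mathcal C_{T,d}$ and the cost model, both of which are Mausberg's. The class consists of the fully supported distributions on $\{0,1\}^T$ with centered logits in $[-T,T]$ and logit rank at most $d$ at every cut.

**Theorem 1 (Learning at fixed rank).** *One randomized algorithm does the following for all $T\ge32$, $d\ge1$, and rational $0<\varepsilon,\delta<1/2$. Given these parameters and chosen-prefix next-bit samples from any $P\in\mathcal C_{T,d}$, it returns a standalone sampler whose law $Q$ satisfies*
$$\Pr\{\mathrm{TV}(P,Q)\le\varepsilon\}\ge1-\delta .$$
*On every run, the bit operations and tokens used in training, the length of the output, and the worst-case cost of generating a string are at most*
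$$\Big(T+d+\log\frac1\varepsilon\Big)^{O(d)}\,\mathrm{poly}\Big(\frac1\varepsilon,\log\frac1\delta\Big),$$
*with absolute implied constants. For fixed $d$, the number of submitted and returned tokens is $\widetilde O_d(T^{6d+12}/\varepsilon^3)$. The input convention of Section 2 is in force.*

The notation $\widetilde O_d$ hides a constant depending on $d$ and a factor $\log^{O(d)}(T/(\varepsilon\delta))$. Theorem 1 implies Theorem 1 of Mausberg for the whole range of parameters. In particular, the degree of the polynomial in $1/\varepsilon$ does not depend on $d$. The token count also improves the rate $\widetilde O_d(T^{6d+15}/\varepsilon^5)$ given by equation (14) of that paper. We do not revisit its results on probability floors, larger alphabets, or hardness.

### 1.2 The error-growth problem

A natural learner keeps a few histories of each length and expresses their one-bit extensions as linear combinations of the histories kept at the next length. Every such substitution can multiply the current error by the $\ell_1$ norm of the coefficients. With an ordinary basis, the loss over $T$ steps can be exponential. Liu and Moitra (2025) describe this obstacle and overcome it with a relative-entropy projection at every generated token. The student of Golowich et al. (2025) instead solves a linear program over its entire prefix.

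We keep the natural learner and require the coefficient norm to be at most $1+1/T$. This forces us to retain more histories than a basis would have. The main point is that only $(T+d+\log(1/\varepsilon))^{O(d)}$ are retained. Each retained history is separated from its predecessors by a low-degree polynomial in $d$ variables, with a gap of $1+1/T$. Raising that polynomial to a power makes the gap large, while the space of available polynomials stays small.

Signed combinations matter for the dependence on accuracy. If nearby rows were simply merged, the usual packing bound would put $d$ in the exponent of $1/\varepsilon$.

The learner estimates only probabilities, and only to additive error. It therefore needs no smoothing, logit estimation, comparison distribution, or coupling of training transcripts.

### 1.3 Relation to earlier query learning and approximation

Replacing a function of a low-rank logit by a polynomial, and then counting monomials, is the starting point of both of Mausberg's proofs. We keep that idea. Our Lemma 3 is an instance of Bernstein's classical approximation theorem, as is Mausberg's Lemma 15. We prove it by the standard device of interpolating each pole at Chebyshev nodes.

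Tables indexed by histories and futures come from Angluin (1987). Beimel et al. (2000) use them to learn weighted automata, and Weiss et al. (2019) compare rows of next-token probabilities up to a tolerance. Nested row selections also appear in tensor-train cross approximation (Oseledets and Tyrtyshnikov, 2010). Kakade et al. (2023) learn linear transitions from conditional samples under a fidelity assumption. Our generalization step is Occam's razor (Blumer et al., 1987).

Taking powers to bring an approximation factor close to one is also an established idea. It gives small norming sets for polynomials (Bloom et al., 2012) and economical approximations of convex bodies by polytopes (Barvinok, 2014). Lemma 4 is a one-pass version with additive slack. It is related to one-pass selection for symmetric convex hulls (Woodruff and Yasuda, 2022) and to eluder dimension (Russo and Van Roy, 2013). Its last step is the familiar counting bound for distinct subset sums. Our contribution is to combine these ideas so that a noisy table yields a stable student directly.

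## 2 Model and preliminary facts

Let $P$ give positive mass to every string in $\{0,1\}^T$. We write $hf$ for concatenation, $\varnothing$ for the empty string, and $z_{1:t}$ for the first $t$ bits of $z$. For $|h|<T$, put
$$p(h)=P(1\mid h),\qquad \ell(h)=\frac12\log\frac{p(h)}{1-p(h)} .$$
Thus $p(h)=\frac12+\frac12\tanh\ell(h)$. Membership in $\mathcal C_{T,d}$ means that $|\ell(h)|\le T$ always, and that for each $0\le t<T$ the matrix $(\ell(hf))_{|h|=t,\ |f|<T-t}$ has rank at most $d$. Equivalently, each cut $t$ has vectors $x_h,a_f\in\mathbb R^d$ with
$$\ell(hf)=\langle x_h,a_f\rangle\in[-T,T]\qquad(|h|=t,\ |f|<T-t).\tag{1}$$

A query at a prefix $h$ returns a fresh Bernoulli$(p(h))$ bit and costs $|h|+1\le T$ tokens. A complete sample from $P$ takes $T$ successive queries. A standalone sampler is a finite program that uses only fair random bits. Accuracy is measured by $\mathrm{TV}(P,Q)=\frac12\sum_z|P(z)-Q(z)|$, which is at most $\Pr\{Z\ne Z'\}$ for any coupling of $Z\sim P$ and $Z'\sim Q$. As in Mausberg's input convention, $\varepsilon$ and $\delta$ are first rounded down to powers of two. The cost of this step, polynomial in their encoding length, is counted separately.

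Besides two classical identities stated in Section 3.1, we use three textbook facts.

- The mean of $r$ independent Bernoulli$(p)$ bits differs from $p$ by more than $a$ with probability at most $2e^{-2ra^2}$ (Hoeffding, 1963).
- A system of rational linear inequalities can be solved, or found infeasible, in time polynomial in its bit length (Khachiyan, 1979).
- A point outside a compact convex set is strictly separated from it by a linear functional.

**Parameters.** Throughout the paper,
$$\lambda=1+\frac1T,\qquad b=\Big\lceil\log_2\frac{48dT^2}{\varepsilon}\Big\rceil,\qquad \eta=2^{-b},$$
$$k=2Tb,\qquad m=4dTb,\qquad W=2bm\,(km)^d .$$
Here $\eta$ is the accuracy of the table, $k$ bounds a degree, $m$ is the power that enlarges the gap, and $W$ bounds the number of retained histories. We have $2\le\lambda^T<3$. Also $TW=(km)^{d+1}$ and $km=8dT^2\cdot b^2\le2^{2b}$. Hence
$$2(W+1)\le TW\le2^{4db}\le\lambda^m.\tag{2}$$
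Put $B=5db$, and call a multiple of $2^{-B}$ in $(-2,2)$ a *grid number*. By (2), $W2^{-B}\le\eta$.

**Students.** An *automaton* consists of $W\times W$ matrices $M_{t,y}$, for $1\le t<T$ and $y\in\{0,1\}$, and vectors $w_0,\dots,w_{T-1}\in\mathbb R^W$. All entries are grid numbers, so $N=3TW^2(B+2)$ bits describe it. Its prediction at a prefix $h$ of length $t<T$ is
$$q(h)=e_1^\top M_{1,h_1}\cdots M_{t,h_t}\,w_t .$$
After generating $h$, its sampler draws a uniform multiple $U$ of $2^{-TB}$ in $[0,1)$ and emits one exactly when $U<q(h)$. Since $q(h)$ is itself a multiple of $2^{-TB}$, the probability of a one is exactly $q(h)$ clipped to $[0,1]$. Generating a string takes $O(TW^2)$ arithmetic operations on numbers of $O(TB)$ bits.

An automaton *fits* $z\in\{0,1\}^T$ if
$$|q(z_{1:t})-p(z_{1:t})|\le\frac{\varepsilon}{2T}\qquad\text{for all }0\le t<T.$$

**Lemma 2 (Fitting a sample suffices).** *Let $\Delta=\lceil\log_2(4/\delta)\rceil$, and draw $n=\lceil2(N+\Delta)/\varepsilon\rceil$ independent strings from $P$. With probability at least $1-\delta/2$, every automaton that fits all of them has $\mathrm{TV}(P,Q)\le\varepsilon$.*

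*Proof.* Call an automaton *poor* if it fails to fit $Z\sim P$ with probability more than $\varepsilon/2$. The chance that some poor automaton fits all $n$ strings is at most $2^Ne^{-\varepsilon n/2}\le\delta/2$.

Take an automaton that is not poor. With independent uniform $U_1,\dots,U_T\in[0,1]$, generate $Z\sim P$ and $Z'\sim Q$ by
$$Z_{t+1}=\mathbf 1\{U_{t+1}<p(Z_{1:t})\},\qquad Z'_{t+1}=\mathbf 1\{U_{t+1}<q(Z'_{1:t})\}.$$
Let $E_t$ be the event that $p(Z_{1:t})$ and $q(Z_{1:t})$ are within $\varepsilon/(2T)$ of each other and $U_{t+1}$ lies between them. Since $U_{t+1}$ is independent of $Z_{1:t}$, we have $\Pr(E_t)\le\varepsilon/(2T)$. If the automaton fits $Z$ and the two strings first differ at position $t+1$, then $E_t$ occurs. Therefore $\Pr\{Z\ne Z'\}\le\varepsilon/2+T\cdot\varepsilon/(2T)=\varepsilon$. ∎

## 3 Few rows suffice at fixed rank

We first approximate the map from logits to probabilities by a polynomial. We then bound the length of a greedy selection among the values of a polynomial map. The objects built in this section appear only in the analysis.

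### 3.1 A polynomial for the next-bit probability

**Lemma 3 (Polynomial approximation).** *Some real polynomial $g$ of degree less than $k$ satisfies*
$$\Big|g(\theta)-\tfrac12-\tfrac12\tanh\theta\Big|\le\eta/2\qquad\text{for all }\theta\in[-T,T].$$

*Proof.* We use the partial-fraction expansion
$$\tfrac12\tanh\theta=\sum_{j\ge0}\frac{\theta}{\theta^2+\omega_j^2},\qquad\omega_j=(j+\tfrac12)\pi>1,$$
and the Chebyshev polynomial
$$C_k(x)=\tfrac12\Big[\big(x+\sqrt{x^2-1}\big)^k+\big(x-\sqrt{x^2-1}\big)^k\Big],$$
which is bounded by one on $[-1,1]$. Because $k$ is even, $C_k$ is even. For $\tau>0$, the formula shows that $C_k(\mathrm i\tau)$ is real and has magnitude at least $\frac12(1+\tau)^k$. Thus
$$R_j(\theta)=\frac{C_k(\theta/T)}{C_k(\mathrm i\omega_j/T)}$$
is a real polynomial of degree $k$ with $R_j(\pm\mathrm i\omega_j)=1$. On $[-T,T]$ it satisfies $|R_j|\le2\lambda^{-k}\le2^{1-2b}\le\eta$. Define
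$$g(\theta)=\frac12+\sum_{j\ge0}\frac{\theta\,(1-R_j(\theta))}{\theta^2+\omega_j^2}.$$
Each denominator divides $1-R_j$, so each term is a polynomial of degree less than $k$. The series converges uniformly on $[-T,T]$, so its sum is also such a polynomial. The error is at most $\eta\sum_j|\theta|/(\theta^2+\omega_j^2)=\frac\eta2|\tanh\theta|\le\eta/2$. ∎

### 3.2 A greedy selection is short

**Lemma 4 (Greedy selection).** *Let $F$ be a nonempty finite set, and let each coordinate of $G:\mathbb R^d\to\mathbb R^F$ be a polynomial of degree less than $k$. Suppose that the vectors $u_i=G(x_i)$, $1\le i\le L$, satisfy $\|u_i\|_\infty\le2$ and*
$$\Big\|u_i-\sum_{j<i}c_ju_j\Big\|_\infty>\eta\qquad\text{whenever }\|c\|_1\le\lambda.\tag{3}$$
*Then $L\le W$.*

*Proof.* Otherwise, discard the later vectors so that $L=W+1$. By (2), $2L\le\lambda^m\le2^m$.

*Separation.* By (3), $u_i$ lies outside the compact convex set
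$$\Big\{\sum_{j<i}c_ju_j+e:\ \|c\|_1\le\lambda,\ \|e\|_\infty\le\eta\Big\}.$$
The maximum of $\langle\phi,\cdot\rangle$ over this set is $\lambda\max_{j<i}|\langle\phi,u_j\rangle|+\eta\|\phi\|_1$, where an empty maximum is zero. A separating functional $\phi_i$ can therefore be scaled so that
$$1=\langle\phi_i,u_i\rangle>\lambda\max_{j<i}|\langle\phi_i,u_j\rangle|+\eta\|\phi_i\|_1 .$$

*Powers.* Define $\xi_i\in\mathbb R^L$ by $\xi_i(j)=\langle\phi_i,u_j\rangle^m$. Then
$$\xi_i(i)=1,\qquad|\xi_i(j)|\le\lambda^{-m}\le\frac1{2L}\quad(j<i),\qquad\|\xi_i\|_\infty\le(2/\eta)^m.\tag{4}$$
The vector $\xi_i$ lists the values at $x_1,\dots,x_L$ of the polynomial $\langle\phi_i,G(x)\rangle^m$, whose degree is less than $km$. There are at most $(km)^d$ monomials of such degree in $d$ variables. Hence all the $\xi_i$ lie in one subspace $V$ of dimension at most $(km)^d$.

*Volume.* Consider the $2^L$ sums $\sum_{i\in I}\xi_i$ with $I\subseteq\{1,\dots,L\}$. They lie in $V$ and have sup norm at most $\rho=L(2/\eta)^m$. Given two distinct subsets, let $j$ be the least index that belongs to exactly one of them. By (4), the $j$th coordinates of their sums differ by at least
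$$\xi_j(j)-\sum_{i>j}|\xi_i(j)|\ge\frac12 .$$
So the open sup-norm balls of radius $1/4$ in $V$ around these sums are disjoint. All lie in the ball of radius $\rho+1/4$ around zero, and comparing volumes in $V$ gives $2^L\le(1+4\rho)^{\dim V}$. Finally,
$$1+4\rho\le1+2(4/\eta)^m\le(12/\eta)^m\le2^{2bm}.$$
Thus $L\le2bm(km)^d=W$, a contradiction. ∎

## 4 Fixed-rank learning from one table

### 4.1 The table and the algorithm

Put $r=2\eta^{-2}(T+\Delta)$. For a prefix $h$, let $A(h)$ be the fraction of ones in $r$ queries at $h$, rounded down to a grid number. The learner computes $A(h)$ when it is first needed and stores the result.

The columns of the table come from $n$ complete samples, with $n$ as in Lemma 2. For $0\le t<T$, let
$$F_t=\{z_{t+1}\cdots z_j:\ z\text{ is one of the samples},\ t\le j<T\}.$$
The choice $j=t$ contributes the empty string. The set $F_0$ consists of the proper prefixes of the samples. Moreover $|F_t|\le nT$, and for every bit $y$,
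$$yf\in F_t\ \Longrightarrow\ f\in F_{t+1}.\tag{5}$$
The *row* of a history $h$ of length $t$ is $v_h=(A(hf))_{f\in F_t}$.

---

**Algorithm 1** One-pass learning from next-bit frequencies

**Input:** $T,d,\varepsilon,\delta$ and the next-bit oracle.

1. Draw $n$ complete samples and form the sets $F_t$. Let $S_0=\{\varnothing\}$, and let $S_1,\dots,S_{T-1}$ start empty.
2. For $t=1,\dots,T-1$, go through the strings $h=sy$ with $s\in S_{t-1}$ and $y\in\{0,1\}$ in any fixed order. Using the current set $S_t$, look for $c\in\mathbb R^{S_t}$ with
$$\|c\|_1\le\lambda,\qquad\Big\|v_h-\sum_{s'\in S_t}c_{s'}v_{s'}\Big\|_\infty\le7\eta.\tag{6}$$
   - If there is a solution, round its entries toward zero to grid numbers and call the result $c^h$.
   - If there is none, add $h$ to $S_t$ and let $c^h$ be the indicator vector of $h$. If now $|S_t|>W$, stop and return the all-zero automaton.
3. Number each $S_t$ in order of insertion. Return the automaton in which row $s$ of $M_{t,y}$ is $c^{sy}$ for $s\in S_{t-1}$, and $w_t(s)=A(s)$ for $s\in S_t$. All unspecified entries are zero.

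---

Empty sums are zero, so the algorithm and its analysis also cover the case in which some $S_t$ stays empty.

### 4.2 Accuracy and costs

*Proof of Theorem 1.*

*Step 1: the table is accurate.* We may imagine that the $r$ replies defining $A(h)$ are drawn in advance for all prefixes and revealed on demand. This does not change the law of the run. By Hoeffding's inequality, a given empirical fraction has error above $\eta/2$ with probability at most $2e^{-(T+\Delta)}\le2^{-T}\delta/2$. There are fewer than $2^T$ prefixes, and rounding costs at most $2^{-B}\le\eta/2$. So with probability at least $1-\delta/2$,
$$|A(h)-p(h)|\le\eta\qquad\text{for all }|h|<T.\tag{7}$$
With probability at least $1-\delta$, both (7) and the conclusion of Lemma 2 hold. Assume that they do. It suffices to show that the algorithm reaches line 3 and that its output fits every sample.

*Step 2: at most $W$ histories are retained at each cut.* Fix $t\ge1$. Using (1) and Lemma 3, define
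$$G(x)=\big(g(\langle x,a_f\rangle)\big)_{f\in F_t},\qquad u_h=G(x_h).$$
Lemma 3 and (7) give $\|u_h\|_\infty\le2$ and $\|u_h-v_h\|_\infty\le2\eta$. When $h$ is added, (6) has no solution over the histories $s'$ retained before it. Every $c$ with $\|c\|_1\le\lambda$ therefore satisfies
$$\Big\|u_h-\sum_{s'}c_{s'}u_{s'}\Big\|_\infty>7\eta-2\eta-2\lambda\eta\ge\eta .$$
The retained histories, in order of insertion, thus satisfy (3). Lemma 4 gives $|S_t|\le W$, so the algorithm reaches line 3.

*Step 3: the output fits the samples.* Rounding toward zero cannot increase $\|c\|_1$. Since table entries lie in $[0,1]$, it changes the combination in (6) by at most $W2^{-B}\le\eta$. Hence every $h$ examined at cut $t$, whether retained or not, satisfies
$$\|c^h\|_1\le\lambda,\qquad\Big|A(hf)-\sum_{s'\in S_t}c^h_{s'}A(s'f)\Big|\le8\eta\quad(f\in F_t).\tag{8}$$

For $s\in S_t$ and $f\in F_t$ of length $j$, let
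$$q_s(f)=e_s^\top M_{t+1,f_1}\cdots M_{t+j,f_j}\,w_{t+j}$$
be the prediction made by starting at state $s$. We claim that
$$|q_s(f)-A(sf)|\le8\eta\sum_{i=0}^{j-1}\lambda^i.\tag{9}$$
We use induction on $j$, for all cuts at once. For $j=0$, both sides vanish. For $f=yf'$, property (5) gives $f'\in F_{t+1}$, and
$$q_s(f)-A(sf)=\sum_{s'\in S_{t+1}}c^{sy}_{s'}\big(q_{s'}(f')-A(s'f')\big)+\Big(\sum_{s'\in S_{t+1}}c^{sy}_{s'}A(s'f')-A(syf')\Big).$$
By (8), the first term has magnitude at most $\lambda$ times the bound for $j-1$, and the second has magnitude at most $8\eta$. This proves (9).

Now take $t=0$ and $s=\varnothing$. Every proper prefix $h$ of a sample lies in $F_0$. Since $\lambda^T<3$, equations (9) and (7) give
$$|q(h)-p(h)|\le24(T-1)\eta+\eta\le24T\eta\le\frac{\varepsilon}{2T}.$$
The output fits all $n$ samples. The conclusion of Lemma 2 holds for all automata simultaneously, so $\mathrm{TV}(P,Q)\le\varepsilon$.

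*Step 4: costs.* The stopping rule makes the following bounds hold on every run. At most $2W$ rows are examined at each of $T-1$ cuts. Including $A(\varnothing)$, at most $2nWT^2$ values of $A$ are computed, each for at most $rT$ tokens. The complete samples cost at most $nT^2$ tokens. The total is at most
$$3nrWT^3.\tag{10}$$
There are at most $2TW$ systems (6). After writing $c=c^+-c^-$, each has at most $2W$ nonnegative variables, at most $2nT+1$ further inequalities, and rational coefficients of $O(B)$ bits. Section 2 bounds the description length and the generation cost.

We have $d,B\le W$ and
$$n=O\Big(\frac{TW^2B+\Delta}{\varepsilon}\Big),\qquad r=O\Big(\frac{d^2T^4(T+\Delta)}{\varepsilon^2}\Big).$$
So all four costs are bounded by one absolute polynomial in $T$, $W$, $1/\varepsilon$, and $\Delta$. Since $b=O(\log(dT/\varepsilon))$,
$$W=\frac{(8dT^2b^2)^{d+1}}{T}\le\Big(T+d+\log\frac1\varepsilon\Big)^{O(d)},$$
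which proves the general bound. For fixed $d$ we have $W=\widetilde O_d(T^{2d+1})$, and (10) becomes $\widetilde O_d(T^9W^3/\varepsilon^3)=\widetilde O_d(T^{6d+12}/\varepsilon^3)$. ∎

## 5 Consequences and remaining questions

The student is simpler than those in the earlier proofs. It produces each bit with one matrix-vector product, one inner product, and one comparison, all in exact dyadic arithmetic. It solves no optimization problem while generating.

The assumption $P\in\mathcal C_{T,d}$ enters only in Step 2, and the estimate $\|u_h-v_h\|_\infty\le2\eta$ there has $\eta/2$ to spare. Theorem 1 therefore also holds for any fully supported teacher whose next-bit probabilities are, at every prefix, within $\eta/2$ of those of one member of $\mathcal C_{T,d}$. One simply takes the vectors in (1) from that member. This tolerance has order $\varepsilon/(dT^2)$.

The rank appears in the exponent through the monomial count in Lemma 4. Mausberg's Theorem 3 excludes a bound polynomial jointly in $T$ and $d$, assuming strong pseudorandom functions with logarithmic-depth circuits. That paper also asks whether a bound of the form $f(d)\,\mathrm{poly}(T)$ is possible. Our argument leaves this question open.

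## AI disclosure

This paper was written by an AI model, Claude. Its proofs have not been checked in a proof assistant.

## References

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014. arXiv:1206.3993.

A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3):506–530, 2000.

T. Bloom, L. P. Bos, J.-P. Calvi, and N. Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. *Annales Polonici Mathematici*, 106, 2012. arXiv:1111.6418.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

N. Golowich, A. Liu, and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

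N. Golowich, A. Liu, and A. Shetty. Sequences of logits reveal the low rank structure of language models. In *ICLR*, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

S. M. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753, 2023.

L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

A. Liu and A. Moitra. Model stealing for any low-rank language model. In *STOC*, 2025. arXiv:2411.07536.

S. Mausberg. Learning low-logit-rank distributions. Manuscript, cited by its running title. Accompanying repository: github.com/SamMausberg/low-logit-rank-distillation.

I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*, 432(1):70–88, 2010.

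D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.

G. Weiss, Y. Goldberg, and E. Yahav. Learning deterministic weighted automata with queries and counterexamples. In *NeurIPS*, 2019. arXiv:1910.13895.

D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022. arXiv:2204.03790.
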